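# An Exact Trade-off Between Attack Expansiveness and Input Sensitivity in Square-Loss Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for adversarial training improve when the attack has small expansiveness, that is, a small Lipschitz constant in the model parameters. We determine what this costs under the square loss, for attacks that never decrease the loss. Suppose that the model's tangent features at the training points are normalized, independent and nearly constant, and that the perturbation radius and initial residuals are small. Then training with learning rate $\tau$ and *any* such attack of expansiveness $q$ never brings the largest input gradient appreciably below the smaller of its initial value and $(2/\tau-1)/q$. This floor is attained in randomly initialized polynomial kernel models whose input dimension $d$ is polynomially larger than the sample size. In these models we also find the exact sensitivity to which tanh-PGD and raw-gradient PGD converge, and we prove that sign-PGD overfits robustly. In noiseless sparse regression with radius $\epsilon$, the sign function instead helps. For fixed sparsity and $d^{-1/5}\le\epsilon\ll1$, sign-PGD learns from $O(\log d)$ samples, while loss-nondecreasing attacks of finite expansiveness need $\tilde\Theta(\epsilon^{-2})$ samples at small learning rates.

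## 1 INTRODUCTION

Small changes to an input can ruin the prediction of a trained network (Szegedy et al., 2014). The usual defense is adversarial training (AT), which updates the model on inputs perturbed by an attack, most often projected gradient descent (PGD) along the sign of the gradient (Madry et al., 2018). The resulting robustness is often much greater on the training set than on new data, which is known as robust overfitting (Rice et al., 2020).

Tian & Mao (2025) relate this behavior to the *expansiveness* of the attack, which measures how fast the adversarial example moves with the model parameters. Their generalization bounds deteriorate with expansiveness, and in their experiments smoothing the sign function shrinks the generalization gap. Their work leaves two questions.

First, models trained with the smoothed attacks stay vulnerable even on the training set. Is this a defect of those particular attacks, or must every attack of small expansiveness fail? Second, an upper bound cannot show that expansiveness causes overfitting. Does it, and is a less expansive attack always better for generalization?

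We answer both questions for the square loss. We consider *ascending* attacks, which never return a point of lower loss than the clean input. No other structure and no computational limit is imposed. We first show that an ascending attack that is continuous in the parameters finds zero loss on every example that the model fits exactly, however vulnerable that example is. Under suitable conditions, AT then stalls at such a model unless the attack is expansive enough to make the updates overshoot.

This leads to our main result. Let $L(w)$ be the largest input gradient near the training points. Over all ascending attacks of expansiveness at most $q$, and over all training times,

$$\inf_{\text{attacks}}\ \inf_t\ L(w_t)=(1+o(1))\min\Big\{L(w_0),\ \frac{2/\tau-1}{q}\Big\}.\tag{1}$$

The lower bound holds for any dataset with normalized, independent and nearly constant tangent features, provided that the radius and initial residuals are small (Theorem 4.4). Equality holds in high-dimensional polynomial kernel models (Theorem 5.1). In these models, PGD with the smoothed sign $\tanh(\gamma\,\cdot)$ multiplies $L^2$ by exactly $\min\{1,\gamma_*/\gamma\}+o(1)$, for an explicit $\gamma_*$ and every fixed $\gamma$.

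We then turn to generalization. In the kernel model, attacks below the threshold in (1) leave training and test points vulnerable alike. Sign-PGD and sufficiently sharp smoothings repair the training points but leave the test risk large (Theorem 5.2). This reproduces the pattern that Tian and Mao observed. In noiseless sparse regression the effect is reversed. At small learning rates, sign-PGD can generalize from exponentially fewer samples than every ascending attack of finite expansiveness (Theorem 6.1).

## 2 OTHER RELATED WORKS

**Robust generalization** Stability analyses of AT build on Hardt et al. (2016); see Xing et al. (2021a) and Xiao et al. (2022). Fu & Wang (2024) show that square-loss AT of wide networks, with gradient flow for both the attack and the weights, degenerates toward standard training. Xing et al. (2021b) show poor generalization of interpolating AT with a smoothed attack in high dimension. These two results concern specific attacks, whereas our floor holds for all ascending attacks and is tight. Wang et al. (2022) show that lazily trained networks are vulnerable, the effect behind our test-risk lower bound. Ribeiro et al. (2023) show that, for small radii, the minimum $\ell_1$-norm interpolant minimizes the exact adversarial loss. Theorem 6.1(a) is an algorithmic form of that fact. The role of mixed strategies in adversarial games is studied by Pinot et al. (2020) and Meunier et al. (2021).

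**Edge of stability** The constant $2/\tau$ is the edge of stability of Cohen et al. (2021). The closest mechanism to ours appears in sharpness-aware minimization, which perturbs weights rather than inputs (Agarwala & Dauphin, 2023; Dai et al., 2023). Dai et al. show that its unnormalized version stops near a minimum while the normalized version keeps drifting, and they identify a stopping threshold in a two-parameter model. Feng & Paudice (2026) study implicit bias and sharpness in AT with large steps. These works analyze fixed update rules and do not optimize over attacks.

## 3 PROBLEM SETUP AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or operator norm and $v[i]$ for a coordinate. A model is a $C^2$ function $F:\mathbb R^p\times\mathbb R^d\to\mathbb R$, with loss $f(w,x,y)=\frac12(F(w,x)-y)^2$. The training set is $S=\{(x_i,y_i)\}_{i=1}^n$. Let $B_i=\mathbb B_\infty(x_i,\epsilon)$, and let $\Delta=\epsilon\sqrt d$ be its Euclidean radius. The robust risks $R_S(w)$ and $R_{\mathcal D}(w)$ average $\max_{x'\in\mathbb B_\infty(x,\epsilon)}f(w,x',y)$ over $S$ and over the data distribution. The *input sensitivity* is

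$$L(w)=\max_i\max_{x\in B_i}\|\nabla_xF(w,x)\|.$$

**Attacks** An attack is a map $\pi(x;y,w)\in\mathbb B_\infty(x,\epsilon)$. Its *expansiveness* $q(\pi)$ is its Lipschitz constant in $w$, uniformly over examples. This is the parameter $q_0$ of Tian & Mao (2025). The attack is *ascending* if $f(w,\pi(x;y,w),y)\ge f(w,x,y)$ always holds. The clean and attacked residuals are

$$r_i(w)=F(w,x_i)-y_i,\qquad \rho_i(w)=F(w,\pi(x_i;y_i,w))-y_i.$$

We call $w$ an *interpolant* if the vector $r(w)$ is zero.

**AT algorithm** For a learning rate $\tau\in(0,1)$ and indices $i_t$, AT computes

$$x_t^{\rm adv}=\pi(x_{i_t};y_{i_t},w_t),\qquad w_{t+1}=w_t-\tau\rho_t\nabla_wF(w_t,x_t^{\rm adv}),$$

where $\rho_t=F(w_t,x_t^{\rm adv})-y_{i_t}$. It runs *in epochs* if each successive block of $n$ indices is a permutation of $1,\dots,n$.

**Conditions on the model** Condition (A) holds on a convex set $\mathcal W$ if there are linearly independent vectors $\phi_1,\dots,\phi_n$ of norm at most one, and constants $\delta\le1/2$ and $M$, such that

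$$\|\nabla_wF(w,x)-\phi_i\|\le\delta\|\phi_i\|,\qquad \|\nabla_xF(w,x)-\nabla_xF(w',x)\|\le M\|w-w'\|\tag{A}$$

for all $w,w'\in\mathcal W$ and $x\in B_i$. We write $\Theta$ for the Gram matrix of the $\phi_i$.

The model is *shiftable* if for each $i$ some vector $v$ satisfies $\langle\nabla_wF(w,x),v\rangle\ge1$ for all $w\in\mathbb R^p$ and $x\in B_i$. Any model with a trainable output bias is shiftable. So is any model satisfying (A) on $\mathbb R^p$.

## 4 NECESSITY OF EXPANSIVENESS IN ADVERSARIAL TRAINING

We begin with a constraint on all continuous ascending attacks. All proofs are given in Appendix A.

**Lemma 4.1.** *Let the model be shiftable, and let $\pi$ be ascending and continuous in $w$. Then $\rho_i(w)$ and $r_i(w)$ have the same sign, and $\rho_i(w)=0$ whenever $r_i(w)=0$.*

*Suppose also that $q(\pi)\le q$ and that (A) holds on the ball of radius $2|r_i(w)|/\|\phi_i\|$ around $w$. Then $\rho_i(w)=a\,r_i(w)$, where $a\ge1$ and*

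$$a\,\Theta_{ii}\le\frac{1+\delta+qL(w)}{1-\delta}.$$

Thus an attack of finite expansiveness acts mainly by rescaling the step taken on each example. The rescaling can change arbitrarily from step to step, so we need a potential that decreases under every such change. We obtain one from a theorem of Güntürk & Thao (2019).

**Lemma 4.2.** *For each $\eta\in(0,1]$ there are a norm $V$ on $\mathbb R^n$ and a constant $\Lambda\ge1$, depending only on $\Theta$ and $\eta$, such that $\|r\|_\infty\le V(r)\le\Lambda\|r\|_\infty$ and*

$$V(r-\theta\,r[i]\,\Theta e_i)\le V(r)-\theta|r[i]|\qquad\text{for }0\le\theta\le(2-\eta)/\Theta_{ii}.\tag{2}$$

*If $\Theta_{ii}=1$ and $\sum_{j\ne i}|\Theta_{ij}|\le\eta/4$ for all $i$, one may take $\Lambda=4n/\eta$.*

**Theorem 4.3** (Stalling). *Let $P_0=4\Lambda\|r(w_0)\|_\infty$. Suppose that the model is shiftable and satisfies (A), with $\delta\le1/(6\Lambda)$, on the ball of radius $2P_0/\min_i\|\phi_i\|$ around $w_0$. Let $\pi$ be ascending with $q(\pi)\le q$, where*

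$$\tau\big(1+\delta+q(L(w_0)+MP_0)\big)\le(2-\eta)(1-\delta).$$

*Then, for every index sequence, $\sum_{t\ge0}\|w_{t+1}-w_t\|\le P_0$. In particular, no input gradient on any $B_i$ ever changes by more than $MP_0$.*

The bound involves only the clean residuals. Consider any $C^2$ network with an output bias, and any interpolant at which its parameter gradients are independent. After rescaling the parameters, the hypotheses on the model hold for all small $\epsilon$ and all nearby $w_0$. Adversarial fine-tuning with any ascending attack of finite expansiveness therefore stalls there once the learning rate is small enough.

The next theorem allows AT to start above the threshold and to run for arbitrarily long.

**Theorem 4.4** (Sensitivity floor). *Suppose that (A) holds on $\mathbb R^p$ with $\delta\le1/(6\Lambda)$, that AT runs in epochs, and that $L(w_0)>0$. Put*

$$b=\max\big\{\Lambda\|r(w_0)\|_\infty/L(w_0),\ 72n\Lambda^2\Delta\big\},$$

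*and assume $Mb\le1/20$. Then for every $q>0$, every ascending attack with $q(\pi)\le q$ and every $t$,*

$$L(w_t)\ge(1-14Mb)\min\Big\{L(w_0),\ \frac{(2-\eta)(1-\delta)/\tau-1-\delta}{q}\Big\}.$$

**Comparison with existing stability bounds** In the convex recursion of Tian & Mao (2025), each step multiplies the stability bound by $1+\tau q\Gamma_{\mathcal X}$, where $\Gamma_{\mathcal X}$ is the Lipschitz constant of $\nabla_wf$ in $x$. At an interpolant with unit tangent features, $\Gamma_{\mathcal X}$ is at least the input-gradient norm. Our theorems say that sensitivity can be reduced substantially only while $\tau qL$ is at least about $2-\tau$. In that range, the recursion grows exponentially in the number of steps.

## 5 AN EXACT LAW FOR PGD-BASED AT

**Kernel model** Fix a polynomial $k(z)=\sum_{\ell=1}^Dc_\ell z^\ell$ with $c_\ell\ge0$, $c_2,c_3>0$ and $k(1)=1$, and put $\kappa=k'(1)$. Let

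$$\phi(x)=(\sqrt{c_\ell}\,x^{\otimes\ell})_{\ell\le D},\qquad F(w,x)=\langle w,\phi(x)\rangle,\qquad w_0\sim\mathcal N(0,I_p).$$

Examples are i.i.d., with $x$ uniform on the unit sphere and $|y|\le1$. The radius is $\epsilon=A/d$, the scale at which an attack changes the initial output by a constant. AT runs in epochs. The data and the order are independent of $w_0$.

The $K$-step PGD attack starts from $x^0=x$ and iterates

$$x^{j+1}=\Pi_{\mathbb B_\infty(x,\epsilon)}\big[x^j+\lambda G(\nabla_xf(w,x^j,y))\big],\qquad\lambda=\bar\lambda/d,\quad0<\bar\lambda\le A.$$

Here $G$ acts coordinatewise. We speak of *sign-PGD* if $G=\mathrm{sgn}$, and of *smooth PGD* if $G(z)=\tanh(\gamma z)$ or $G(z)=\gamma z$.

We fix $k,A,\bar\lambda,K,\tau,\gamma$ and let $d\to\infty$ with $n\le d^{c}$, where $c>0$ is a small constant depending only on $K$. Define

$$q_*=\frac{2/\tau-1}{\sqrt{\kappa d}},\qquad\gamma_*=\frac{(2/\tau)^{1/K}-1}{\bar\lambda\kappa},\qquad T_d=\lfloor d^{5/4}\rfloor.$$

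**Theorem 5.1.** *In the kernel model, each of the following holds with probability $1-o(1)$.*

*(a) If $q$ is a fixed positive multiple of $q_*$, then (1) holds, with the infimum taken over all ascending attacks satisfying $q(\pi)\le q$.*

*(b) AT with smooth PGD converges to an interpolant $w_\infty$, and*

$$\frac{L(w_\infty)^2}{L(w_0)^2}=\min\Big\{1,\frac{\gamma_*}{\gamma}\Big\}+o(1).$$

*(c) If smooth PGD starts from a fresh uniform point of the ball at every step, then $L(w_t)^2/L(w_0)^2\ge\min\{1,\gamma_*/\gamma\}-o(1)$ for all $t\le T_d$.*

We now read off the consequences for robust overfitting. Let $\mu\approx0.798$ be the mean absolute value of a standard Gaussian. Put $\sigma=\mu A\sqrt{\kappa/2}$ and $c_*=(1-c_1/\kappa)/2>0$.

**Theorem 5.2.** *In the kernel model, each of the following holds with probability $1-o(1)$.*

*(a) Fix $\beta>0$. For every ascending attack with $q(\pi)\le(1-\beta)q_*$, and for smooth PGD with $\gamma<\gamma_*$, all iterates satisfy*

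$$R_S(w_t)\ge\sigma^2-o(1),\qquad R_{\mathcal D}(w_t)\le(\sigma+\sqrt2)^2+o(1).$$

*(b) For smooth PGD, $R_S(w_\infty)\le1.6\,\sigma^2\gamma_*/\gamma+o(1)$ and $R_{\mathcal D}(w_\infty)\ge c_*\sigma^2-o(1)$.*

*(c) For sign-PGD, $T_d^{-1}\sum_{t<T_d}R_S(w_t)=o(1)$, while $R_{\mathcal D}(w_t)\ge c_*\sigma^2-o(1)$ for all $t\le T_d$.*

*(d) The conclusions of (c) also hold for the attack $x\pm\epsilon\tanh(d^{1/4}\nabla_xF(w,x))$, with a fresh fair sign at every step. For either sign, its expansiveness is $o(q_*)$.*

For large $A$, the initial robust risk is about $\sigma^2$. Below the threshold, the generalization gap is only $O(\sigma)$, because the training points remain vulnerable. For sign-PGD, and for $\gamma$ a large multiple of $\gamma_*$, the gap is at least a constant multiple of $\sigma^2$.

Part (d) shows that we cannot simply admit all randomized attacks. A coin that chooses the direction of the attack escapes the conclusion of (a), at the cost of sometimes lowering the loss. By Theorem 5.1(c), the usual random start does not break the floor within the same time.

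## 6 THE SIGN FUNCTION AND SAMPLE COMPLEXITY

Expansiveness can also be what makes generalization possible. Let $F(w,x)=\langle w,x\rangle$, let $x$ be uniform on $\{\pm1\}^d$, and let $y=\langle w^\circ,x\rangle$ for an $s$-sparse unit vector $w^\circ$. The clean test risk is $\frac12\|w-w^\circ\|^2$. AT uses learning rate $\tau/d$ and i.i.d. uniform indices, and $w_0$ is uniform on the Euclidean ball of radius $1/d$.

**Theorem 6.1.** *There is an absolute constant $C$ such that, if $\epsilon\le1/(C\sqrt s)$, each of the following holds with probability $1-o(1)$ over the sample as $d\to\infty$.*

*(a) Let $n\ge Cs\log d$, $\tau\le1/4$ and $T\ge2d/(\tau\epsilon)^2$. For sign-PGD with $K\lambda\ge\epsilon$, the average $\bar w$ of the first $T$ iterates satisfies $\mathbb E\|\bar w-w^\circ\|_1\le12\tau\|w^\circ\|_1$.*

*(b) Let $n\le1/(100\epsilon^2)$ and $n=o(\sqrt{d/\log d})$. For every ascending attack of finite expansiveness $q$ and every $\tau\le1/(2+q/\sqrt d)$, all iterates have clean test risk $\frac12\pm o(1)$. Nevertheless, the training loss under that attack tends to zero almost surely.*

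*(c) Let $n\ge C(s+\log d)/\epsilon^2$. There is an explicit ascending attack of finite expansiveness, independent of $w^\circ$, for which $\inf_t\|w_t-w^\circ\|\le6/\sqrt d$ with probability tending to one as $\tau\to0$.*

Take fixed $s$ and $\epsilon=d^{-1/5}$. At small learning rates, sign-PGD needs $O(\log d)$ samples. The best ascending attack of finite expansiveness needs $d^{2/5}$ samples, up to a logarithmic factor, even with ideal early stopping. Smoothing the sign function is therefore not a harmless simplification.

## 7 LIMITATIONS

Our results concern the square loss. They do not cover hard-label cross-entropy, which has no finite minimizer, so they give an analogue of the classification experiments of Tian and Mao rather than an account of them. Theorem 4.3 applies locally to nonlinear networks, but the exact law is proved only for kernel models with $n\le d^c$. Above the threshold, we determine the Euclidean sensitivity exactly, but only bound the $\ell_\infty$ robust risks.

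## A PROOFS

**Proof of Lemma 4.1** Move along the line $w+zv$ given by shiftability. The residual $r_i$ is strictly increasing and has a unique zero $z_0$. The residual $\rho_i$ is continuous. It tends to $\pm\infty$ as $z\to\pm\infty$, because $F(w+zv,\cdot)$ does so uniformly on $B_i$. Since $|\rho_i|\ge|r_i|$, it cannot vanish away from $z_0$. Hence it is positive to the right of $z_0$, negative to the left, and zero at $z_0$.

For the second claim, move from $w$ parallel to $\phi_i$. By (A), we reach $w'$ with $r_i(w')=0$ and $\|w-w'\|\le|r_i(w)|/((1-\delta)\|\phi_i\|)$. Let $x,x'$ be the attacked inputs at $w,w'$. Since $\rho_i(w')=0$,

$$|\rho_i(w)|\le|F(w,x)-F(w,x')|+|F(w,x')-F(w',x')|\le\big(qL(w)+(1+\delta)\|\phi_i\|\big)\|w-w'\|.$$

The claim follows from $\|\phi_i\|\le1$. $\square$

**Proof of Lemma 4.2** We use the following case of the theorem of Güntürk & Thao (2019). Fix finitely many orthogonal projections $P_i$ of a Euclidean space and $\eta\in(0,1]$. There is $C<\infty$ such that every sequence $z_{t+1}=(1-\theta_t)z_t+\theta_tP_{i_t}z_t$, with arbitrary indices and $\theta_t\in[\eta,2-\eta]$, satisfies $\sum_t\|z_{t+1}-z_t\|\le C\|z_0\|$.

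Put $\bar\theta_i=(2-\eta)/\Theta_{ii}$ and $T_ir=r-\bar\theta_ir[i]\Theta e_i$. Define

$$V(r)=\sup_{(i_t)}\sum_{t\ge0}\bar\theta_{i_t}\big|r^t[i_t]\big|,\qquad r^0=r,\quad r^{t+1}=T_{i_t}r^t.$$

Write $r[j]=\langle z,\phi_j\rangle$ with $z$ in the span of the $\phi_j$. Then $T_i$ is the relaxed projection of $z$ onto $\phi_i^\perp$ with parameter $2-\eta$, and it moves $z$ by $\bar\theta_i|r[i]|\,\|\phi_i\|$. So $V$ is a finite seminorm, and $V\le\Lambda\|\cdot\|_\infty$ for some $\Lambda$.

By definition, $V(r)\ge\bar\theta_i|r[i]|+V(T_ir)$. This is (2) at $\theta=\bar\theta_i$, and convexity extends it to smaller $\theta$. Taking $\theta=1$ gives $V(r)\ge\|r\|_\infty$.

In the diagonally dominant case, take $V=(4/\eta)\|\cdot\|_1$ and use $1-|1-\theta|\ge\eta\theta/2$ for $\theta\in[0,2-\eta]$. $\square$

**A one-step estimate** Write $V_t=V(r(w_t))$, $L_t=L(w_t)$, $m_t=\tau|\rho_t|$ and $i=i_t$. Suppose that (A) holds along the step with $\delta\le1/(6\Lambda)$. Then

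$$r(w_{t+1})=r(w_t)-\tau\rho_t(\Theta e_i+E_t),\qquad\|E_t\|_\infty\le3\delta.$$

Both $\|w_{t+1}-w_t\|$ and $\|r(w_{t+1})-r(w_t)\|_\infty$ are at most $2m_t$. If $\tau\rho_t=\theta r_i(w_t)+\zeta$ with $\theta$ in the range of (2), then

$$V_{t+1}\le V_t-\theta|r_i(w_t)|+\Lambda|\zeta|+3\delta\Lambda m_t\le V_t-m_t/2+2\Lambda|\zeta|.\tag{3}$$

We call a step *subcritical* if such a representation exists with $\zeta=0$. By (3), any run of subcritical steps starting at time $t_0$ has path length at most $4V_{t_0}$.

**Proof of Theorem 4.3** Suppose that the steps before time $t$ are subcritical and lie in the given ball. Then $\|w_t-w_0\|\le4V_0\le P_0$ and $\|r(w_t)\|_\infty\le V_0\le P_0/4$. Thus Lemma 4.1 applies at $w_t$, with $L_t\le L_0+MP_0$, and step $t$ is subcritical. By (2), $m_t\le V_t$. The step therefore has length at most $P_0/2$ and stays in the ball. Induction completes the proof. $\square$

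**Proof of Theorem 4.4** We first show that, for arbitrary perturbations,

$$V_t\le2bL_t\qquad\text{and}\qquad L_{t+1}\ge(1-6Mb)L_t.\tag{4}$$

Let $V,L$ be the values at the start of an epoch and $V',L'$ those at its end. Assume $V\le bL$, which holds initially. Let $\bar L$ be the largest value of $L_t$ in the epoch, and let $P$ be the sum of its $m_t$.

Apply (3) with $\theta=\tau$ and $|\zeta|\le\tau\Delta\bar L$. Throughout the epoch $V_t\le V+b\bar L/36$, and

$$0\le V'\le V-\frac P2+\frac{\tau b\bar L}{36\Lambda}.$$

Hence $P\le2bL+b\bar L/18$. Together with $\bar L\le L+2MP$ and $Mb\le1/20$, this gives $\bar L\le2L$ and $2MP\le L/4$. So $L_t\ge3L/4$ and $V_t\le2bL_t$ throughout the epoch.

Every index is visited in the epoch. At its visit its clean residual is at most $P/\tau+\Delta\bar L$ in absolute value, and has changed by at most $2P$ since the start. Therefore $V/\Lambda\le3P/\tau+2\Delta L$. Using $L'\ge L-2MP$ and $\Delta\le b/(72\Lambda)$, we obtain

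$$\begin{aligned}V'-bL'&\le V-bL-\frac{2P}5+\frac{\tau bL}{18\Lambda}\\&\le\Big(1-\frac{2\tau}{15\Lambda}\Big)(V-bL)+\frac{\tau bL}{\Lambda}\Big(-\frac2{15}+\frac1{18}+\frac1{270}\Big)\le0.\end{aligned}$$

The first part of (4) follows by induction. The second follows from $m_t\le V_t+\Delta L_t\le3bL_t$.

Now suppose that every step with $L_t\le R$ is subcritical. Given $t$ with $L_t\le R$, let $t_0$ be the earliest time such that $L_j\le R$ for all $j\in[t_0,t]$. Either $t_0=0$, or $L_{t_0}\ge(1-6Mb)R$ by (4). Also $\|w_t-w_{t_0}\|\le4V_{t_0}\le8bL_{t_0}$, so $L_t\ge(1-8Mb)L_{t_0}$. Consequently

$$L_t\ge(1-14Mb)\min\{L_0,R\}\qquad\text{for all }t.\tag{5}$$

By Lemma 4.1, we may take $R$ to be the fraction in the theorem. $\square$

**Estimates for the kernel model** Below, $N$ denotes a deterministic quantity of size $O((n\log d)^{C})$, with $C$ depending only on $K$. Its value may change between occurrences. We choose $c$ so that every occurrence is $o(d^{1/10})$. Set $\eta=1/\log d$, $\phi_i=\phi(x_i)$ and $g_i(w)=\nabla_xF(w,x_i)$. The following hold with probability $1-o(1)$.

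*(K1) Features.* We have $|\langle x_i,x_j\rangle|\le N/\sqrt d$ for $i\ne j$. Since $k(0)=0$, also $|\Theta_{ij}|\le N/\sqrt d$, while $\Theta_{ii}=1$. The first two derivatives of $\phi$ are $O(1)$ on $\|x\|\le2$. Thus (A) holds on $\mathbb R^p$ with $\delta=O(d^{-1/2})$ and $M=O(1)$, and we may take $\Lambda=4n/\eta$.

*(K2) Initial values.* For unit $x$, we have $F(w_0,x)\sim\mathcal N(0,1)$ and $\nabla_xF(w_0,x)\sim\mathcal N(0,\kappa I+k''(1)xx^\top)$. Gaussian concentration gives $\|w_0\|^2\le2p$, $\|r(w_0)\|_\infty\le N$ and, uniformly in $i$,

$$\|g_i(w_0)\|^2=(1+o(1))\kappa d,\qquad\epsilon\|g_i(w_0)\|_1=\sqrt2\,\sigma+o(1).$$

*(K3) A flat interpolant.* There is $w^*$ with $r(w^*)=0$, $g_i(w^*)=0$ for all $i$, and $\|w^*-w_0\|\le N\sqrt d$. To construct it, take vectors $z_i$ with $\langle z_i,x_j\rangle=\mathbf 1_{i=j}$ and $\|z_i\|\le2$. Put $a_i=-r_i(w_0)$ and $v_i=-g_i(w_0)-2a_iz_i$. Add to $F(w_0,\cdot)$ the polynomial

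$$\sum_i\langle z_i,x\rangle^2\big(a_i+\langle v_i,x-x_i\rangle\big).$$

It has value $a_i$ and gradient $-g_i(w_0)$ at $x_i$. It uses only degrees two and three, with weights of norm at most $N\sqrt d$.

*(K4) Curvature.* Let $\mathcal W$ be the ball around $w^*$ of radius $\|w_0-w^*\|+\sqrt d$. A standard Gaussian tensor of fixed order has injective norm $O(\sqrt d)$ with high probability, by a net argument. Hence $\|\nabla_xF\|$ and $\|\nabla_x^2F\|$ are at most $N\sqrt d$ for $w\in\mathcal W$ and $\|x\|\le2$. Taylor remainders on perturbation balls are therefore at most $\xi=N/\sqrt d$. For $w\in\mathcal W$ and unit $x$,

$$\max_{x'\in\mathbb B_\infty(x,\epsilon)}|F(w,x')-y|=|F(w,x)-y|+\epsilon\|\nabla_xF(w,x)\|_1+O(\xi).\tag{6}$$

Also $L(w)=\max_i\|g_i(w)\|+O(N)$. In particular, $L_0^2=(1+o(1))\kappa d$, $P_0\le N$ and $b\le N/\sqrt d$, so (4) applies.

*(K5) Distance to $w^*$.* Put $u_t=x_t^{\rm adv}-x_{i_t}$ and $\rho_t^*=F(w^*,x_t^{\rm adv})-y_{i_t}$. Then $|\rho_t^*|\le N\sqrt d\,\|u_t\|^2\le\xi$. Moreover, $\langle w_t-w^*,\phi(x_t^{\rm adv})\rangle=\rho_t-\rho_t^*$ and $\tau\|\phi(x_t^{\rm adv})\|^2\le1$. Expanding the square gives

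$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\tau\rho_t^2+2\tau|\rho_t\rho_t^*|.\tag{7}$$

The last two terms sum to at most $-\tau\rho_t^2/2+2\xi^2$. Thus, for arbitrary perturbations,

$$w_t\in\mathcal W\ \text{ for }t\le2T_d,\qquad\sum_{t<2T_d}\rho_t^2\le Nd.\tag{8}$$

**Proof of Theorem 5.1** The lower bound in (a) follows from Theorem 4.4. For the upper bound we construct an extremal attack, which we analyze together with smooth PGD.

*Step 1: the extremal attack.* Write $r=F(w,x)-y$ and $g=\nabla_xF(w,x)$. Define $\pi(x;y,w)=x+u$, where

$$u=\frac{\tanh(pq'r)}{p}\cdot\frac gZ,\qquad Z=\sqrt{\|g\|^2+1+\|w\|^2/p},\qquad q'=q-\frac{M+1}p.$$

Since $p\ge d^3$, we have $\|u\|\le1/p\le\epsilon$ and $q'=(1-o(1))q$. The first factor of $u$ is $q'$-Lipschitz in $w$. The second is $(M+1)$-Lipschitz, being a block of the normalization of $(g,1,w/\sqrt p)$. Hence $q(\pi)\le q$.

The term $\langle g,u\rangle$ is zero or has the sign of $r$. The Taylor remainder is $O(\|w\|\|u\|^2)=O(p^{-1/2})|\langle g,u\rangle|$, because $\|w\|\le\sqrt p\,Z$. So the attack is ascending for every $w$. Also $\|u\|\le q|r|$. On $\mathcal W$ it therefore satisfies

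$$\rho_i=a\,r_i\ \text{ with }\ \tfrac12\le a\le N,\qquad\|u\|\le N|\rho_i|/\sqrt d.\tag{9}$$

*Step 2: smooth PGD satisfies (9).* Fix $w\in\mathcal W$ and an example, and put $L=L(w)$. Let $\rho^j$ be the residual at $x^j$, and let $h^j=x^{j+1}-x^j$. Projection onto a box acts coordinatewise, so

$$\rho^j\langle\nabla_xF(w,x^j),h^j\rangle\ge0,\qquad\|h^j\|\le\min\{2\Delta,\ \lambda\gamma L|\rho^j|\}.$$

Thus $|\rho^{j+1}-\rho^j|\le\lambda\gamma L^2|\rho^j|$. The Taylor remainder is at most $N\sqrt d\,\|h^j\|^2\le N|\rho^j|/\sqrt d$. It follows that, for any starting point in the ball,

$$\rho^K=a\rho^0,\qquad\tfrac12\le a\le(1+\lambda\gamma L^2)^K\le N.\tag{10}$$

Summing the bounds on $h^j$ gives (9) when $x^0=x_i$.

*Step 3: convergence.* For either attack, (9) gives

$$|\rho_t^*|\le N\sqrt d\,\Delta\|u_t\|\le N|\rho_t|/\sqrt d\le|\rho_t|/4$$

while $w_t\in\mathcal W$. By (7), the iterates stay in $\mathcal W$ forever and $\sum_t\rho_t^2<\infty$. The steps and the residuals $r_{i_t}(w_t)$ therefore tend to zero. Each index occurs in every $2n$ consecutive steps, so $r(w_t)\to0$.

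This gives convergence of the component of $w_t$ in the span of the $\phi_i$. The orthogonal component has increments $O(|\rho_t|\|u_t\|)\le N\rho_t^2$, which are summable. Hence $w_t$ converges to an interpolant $w_\infty\in\mathcal W$.

*Step 4: unstable limits have probability zero.* This follows the pattern of saddle-avoidance arguments (Lee et al., 2016), with a direct cone argument to handle the changing order. Condition on the order and on data satisfying (K1).

Let $S_i$ be the update map for example $i$. Near an interpolant $\bar w$, no projection is active and $S_i$ is smooth. Differentiation gives $DS_i(\bar w)=I-\theta_i\phi_i\phi_i^\top$, where

$$\theta_i=\tau\big(1+q'\|g_i\|^2/Z_i\big)\qquad\text{or}\qquad\theta_i=\tau\big(1+\lambda\gamma\|g_i\|^2\big)^K$$

for the two attacks, respectively. Here $Z_i$ is the value of $Z$ at $x_i$. On $\mathcal W$, all $\theta_i\le N$. Let $\Sigma$ be the set of all interpolants with $2+\eta\le\max_i\theta_i\le N$. It does not depend on $w_0$.

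Fix $\bar w\in\Sigma$. By (K1), there are orthonormal vectors $\psi_i$ with $\|\psi_i-\phi_i\|\le N/\sqrt d$. The matrices $I-\theta_i\psi_i\psi_i^\top$ commute, and their product is $Q=I-\sum_i\theta_i\psi_i\psi_i^\top$. The product of any subset of them has norm at most $N$. Expanding in the errors shows that the product of the $DS_i(\bar w)$, in any order, differs from $Q$ by at most

$$\sum_{j\ge1}n^jN^{j+1}(N/\sqrt d)^j\le N/\sqrt d.$$

Hence, on a small closed ball $U$ around $\bar w$, every epoch map $E$ satisfies

$$\|E(w)-E(w')-Q(w-w')\|\le\iota\|w-w'\|,\qquad\iota=N/\sqrt d.$$

The symmetric matrix $Q$ has norm at least $1+\eta$ and at most $n$ eigenvalues other than one. Choose an interval $(\alpha_0,\alpha_1)\subset[1,1+\eta]$ of length $\eta/(n+1)$ containing no eigenvalue modulus. Let $H\ne\{0\}$ be the span of the eigenvectors whose eigenvalues have modulus at least $\alpha_1$.

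Decompose $v=w-w'$ as $v_++v_-$ along $H$ and $H^\perp$, and put $v'=E(w)-E(w')$. If $\|v_-\|\le\|v_+\|$, then

$$\|v'_+\|\ge(\alpha_1-2\iota)\|v_+\|,\qquad\|v'_-\|\le(\alpha_0+2\iota)\|v_+\|.$$

Since $4\iota<\alpha_1-\alpha_0$, this cone is preserved and expanded geometrically. Consider the closed set of points whose orbit, started at a given epoch, stays in $U$ at all later epoch boundaries. It meets each translate of $H$ at most once. By Fubini's theorem, it is null.

Preimages of null sets under $S_i$ are also null. Indeed, after fixing which coordinates are clipped to which faces, $S_i$ agrees with one of finitely many real-analytic maps on $\mathbb R^p$. For the extremal attack there is a single such map. At $w=0$ the model vanishes identically, so each of these maps has derivative $I-\tau\phi(x')\phi(x')^\top+O(1/d)$ for some $x'\in B_i$. This matrix is invertible, as $\tau<1$ is fixed. By analyticity, each map is a local diffeomorphism almost everywhere, which proves the claim.

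Countably many interiors of balls $U$ cover $\Sigma$, and $w_0$ has a density. Thus convergence to a point of $\Sigma$ has probability zero. We conclude that $\max_i\theta_i(w_\infty)<2+\eta$.

*Step 5: the limits.* For the extremal attack, $Z_i\le\|g_i\|+O(1)$ on $\mathcal W$. Step 4 and (K4) give $L(w_\infty)\le(1+o(1))(2/\tau-1)/q$. This proves (a).

For smooth PGD, Step 4 gives $L(w_\infty)^2\le(1+o(1))L_0^2\gamma_*/\gamma$. Define $R$ by $\tau(1+\lambda\gamma R^2)^K=2-\eta$, so that $R^2=(1+o(1))L_0^2\gamma_*/\gamma$. By (10), every step with $L_t\le R$ is subcritical, and (5) gives the lower bound in (b). If $\gamma<\gamma_*$, then $L_0+MP_0\le R$. By induction all steps are then subcritical, the path length is at most $P_0$, and $L(w_\infty)=(1+o(1))L_0$. This proves (b).

*Step 6: random starts.* By (8), the iterates lie in $\mathcal W$. Hoeffding's inequality and (K4) show that, with probability $1-o(1)$, the random start changes the residual by at most $N/\sqrt d$ at every step up to $T_d$. By (10), inequality (3) holds with $|\zeta|\le N/\sqrt d$ whenever $L_t\le R$.

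Take an interval $[t_0,t]$ as in the proof of (5). By (4), $V_j\le N$ on it, so (3) gives $\sum_{t_0\le j<t}m_j\le N+Nt/\sqrt d$. The component of $w_t-w_{t_0}$ in the span of the $\phi_i$ has norm at most $2\|r(w_t)-r(w_{t_0})\|\le N$. The orthogonal component has norm at most $\delta\sum_jm_j\le Nd^{1/4}$. Therefore $L_t\ge L_{t_0}-o(\sqrt d)$, which proves (c). $\square$

**Proof of Theorem 5.2** Let $x,x'$ be independent test inputs, and write $F_0=F(w_0,\cdot)$. With probability $1-o(1)$ over $w_0$,

$$\begin{gathered}\mathbb E_xF_0(x)^2=1+o(1),\qquad\epsilon^2\,\mathbb E_x\|\nabla F_0(x)\|_1^2=2\sigma^2+o(1),\\ \epsilon\,\mathbb E_{x,x'}\|\nabla F_0(x)-\nabla F_0(x')\|_1=\mu A\sqrt{2(\kappa-c_1)}+o(1).\end{gathered}\tag{11}$$

The first quantity has mean one and variance $2\,\mathbb E\,k(\langle x,x'\rangle)^2=o(1)$. In the other two, the Gaussian vectors have conditional covariances $\kappa I$ and $2(\kappa-k'(\langle x,x'\rangle))I$, up to bounded matrices of rank at most two. Their $\ell_1$ norms divided by $d$ therefore converge in $L^2$, jointly over $(w_0,x,x')$. Markov's inequality gives (11).

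Next, $\mathbb E(xx^\top)^{\otimes\ell}\preceq I/d$ for $\ell\ge1$. Hence, for any vector $v$,

$$\mathbb E_xF(v,x)^2=O(\|v\|^2/d),\qquad\mathbb E_x\|\nabla_xF_{\ge2}(v,x)\|^2=O(\|v\|^2/d),\tag{12}$$

where $F_{\ge2}$ omits the linear term.

*Part (a).* Theorem 4.3, or Step 5 for smooth PGD, gives $\|w_t-w_0\|\le N$ for all $t$. Thus $\epsilon\|\nabla_xF\|_1$ changes by $o(1)$ at every unit input. By (K2) and (6), $R_S(w_t)\ge\sigma^2-o(1)$. By (6), (11), (12) and the triangle inequality in $L^2$, we have $\sqrt{2R_{\mathcal D}(w_t)}\le2+\sqrt2\,\sigma+o(1)$.

*Test risk in (b)–(d).* For $w\in\mathcal W$,

$$\mathbb E_x\|\nabla_xF(w,x)\|_1\ge\tfrac12\,\mathbb E_{x,x'}\|\nabla_xF(w,x)-\nabla_xF(w,x')\|_1.$$

The linear term cancels on the right. By (12), replacing $w$ by $w_0$ changes the right side by at most $N\sqrt d=o(d)$. Then (6), (11) and Jensen's inequality give

$$R_{\mathcal D}(w)\ge\mu^2A^2(\kappa-c_1)/4-o(1)=c_*\sigma^2-o(1).$$

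The iterates in question lie in $\mathcal W$, by Step 3 and (8).

*Training risk in (b).* Since $w_\infty$ is an interpolant, $R_S(w_\infty)\le\frac12\Delta^2L(w_\infty)^2$. Apply Theorem 5.1(b) and $\mu^{-2}<1.6$.

*Training risk in (c) and (d).* Put $\bar\rho_t=\max_{x\in B_{i_t}}|F(w_t,x)-y_{i_t}|$. Each example's worst-case residual is 2-Lipschitz in $w$. So, at any time in an epoch, it is at most five times the sum of the $\bar\rho_t$ over that epoch. By Cauchy–Schwarz, it suffices to show that $\sum_{t<2T_d}\bar\rho_t^2\le Nd$.

Sign-PGD has finitely many possible outputs on each example. Given the data and order, $w_t$ is therefore one of finitely many invertible affine functions of $w_0$. Hence $r_{i_t}(w_t)\ne0$ almost surely. The first attack step raises the absolute residual by $\lambda\|g_{i_t}\|_1-O(\xi)$, and each later step lowers it by at most $O(\xi)$. By (6), $\bar\rho_t\le(A/\bar\lambda)|\rho_t|+O(\xi)$. Now (8) proves (c).

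The attack in (d) has expansiveness at most $\epsilon d^{1/4}M=o(q_*)$. Since $z\tanh(\gamma z)\ge|z|-1/\gamma$ for all $\gamma>0$,

$$\rho_t=r_{i_t}(w_t)\pm\epsilon\|g_{i_t}(w_t)\|_1+O(d^{-1/4}).$$

Averaging over the coin gives $\bar\rho_t^2\le O(\mathbb E[\rho_t^2\mid\text{past}])+O(d^{-1/2})$. By (8), the required sum has expectation at most $Nd$ over the coins. Markov's inequality finishes the proof. $\square$

**Proof of Theorem 6.1** Let $X$ be the data matrix, let $I$ be the support of $w^\circ$, and put $v=w-w^\circ$.

*Part (a).* Symmetrization, contraction and bounded differences give

$$\sup_{\|v\|_1\le1}\Big|\frac{\|Xv\|_1}n-\mathbb E|\langle x,v\rangle|\Big|=O\Big(\sqrt{\frac{\log d}n}\Big)$$

with probability $1-o(1)$. Khintchine's inequality gives $\mathbb E|\langle x,v\rangle|\ge\|v\|/\sqrt2$. For $n\ge Cs\log d$, it follows that

$$2\sqrt s\,\|v\|\le3\sqrt s\,\|Xv\|_1/n+\|v\|_1/2\qquad\text{for all }v.$$

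Also $\|w\|_1\ge\|w^\circ\|_1+\|v\|_1-2\sqrt s\,\|v\|$. With $b_0=\epsilon\|w^\circ\|_1\ge\epsilon$, we obtain

$$\|Xv\|_1/n+\epsilon\|w\|_1\ge b_0+\epsilon\|v\|_1/2.\tag{13}$$

As in the preceding proof, the residuals are almost surely nonzero. Sign-PGD then returns the perturbation $u=\epsilon\,\mathrm{sgn}(r_i)\,\mathrm{sgn}(w)$. So $\mathbb E[|\rho_t|\mid w_t]$ equals the left side of (13) at $w_t$. Since $|\langle u,w^\circ\rangle|\le b_0$ and $\|x_i+u\|^2\le4d$,

$$\|v_{t+1}\|^2\le\|v_t\|^2-\frac{2\tau}d\big((1-2\tau)\rho_t^2-b_0|\rho_t|\big).$$

Put $m=T^{-1}\sum_{t<T}\mathbb E|\rho_t|$. Summing and applying Jensen's inequality gives

$$(1-2\tau)m^2-b_0m\le\frac{2d}{\tau T}\le\tau b_0^2.$$

Hence $m\le b_0(1+\tau)/(1-2\tau)\le(1+6\tau)b_0$. Now (13) and convexity of the norm prove (a).

*Part (b).* With probability $1-o(1)$, we have $|\langle x_i,x_j\rangle|=O(\sqrt{d\log d})$ for $i\ne j$, $\|X\|\le2\sqrt d$ and $\|r(w_0)\|_1=O(n\sqrt{\log d})$. Each step takes the form

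$$r(w_{t+1})=r(w_t)-\tau\rho_t(e_{i_t}+E_t),\qquad\|E_t\|_1\le o(1)+2\epsilon\sqrt n\le\tfrac12.$$

The model is shiftable. Repeating the proof of Lemma 4.1 with $w'=w-r_ix_i/d$ gives $\rho_i=ar_i$, where $1\le a\le2+q\|w\|/\sqrt d$. While $\|w_t\|\le1$, we therefore have $\tau a\le1$ and

$$\|r(w_{t+1})\|_1\le\|r(w_t)\|_1-\tau|\rho_t|/2.$$

Each step has length at most $2\tau|\rho_t|/\sqrt d$. By induction, the entire path has length at most $4\|r(w_0)\|_1/\sqrt d=o(1)$. So $\sup_t\|w_t\|=o(1)$, which gives the test risk.

The iterates converge, and almost surely every index occurs infinitely often. Since $|r_{i_t}(w_t)|\le|\rho_t|\to0$, the limit is an interpolant. By Lemma 4.1 and continuity, the attacked training loss tends to zero.

*Part (c).* Put $\chi(z)=\max\{-1,\min\{1,\sqrt d\,z\}\}$ and $h=\tanh(2d^2w)$. Use the perturbation $u=\epsilon\chi(r_i)h$, which is globally Lipschitz in $w$. It gives $\rho_i=\Psi(r_i)$, where

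$$\Psi(z)=z+\beta\chi(z),\qquad\beta=\epsilon\langle h,w\rangle\ge0.$$

The attack is therefore ascending. As $\tau\to0$, the iterates converge in probability, uniformly on bounded time intervals, to the solution of

$$\dot w=-\frac1n\sum_i\rho_ix_i-\epsilon Yh,\qquad Y=\frac1n\sum_i\rho_i\chi(r_i).$$

This is the standard small-step limit of SGD with locally Lipschitz fields. It suffices to show that the solution reaches $\|v\|\le5/\sqrt d$ in bounded time.

With probability $1-o(1)$, the following hold for all vectors $a$ supported on $I$. At least $n/8$ indices satisfy $|\langle x_i,a\rangle|\ge\|a\|/2$, by the Paley–Zygmund and VC inequalities. Also $n^{-1}\sum_i|\langle x_i,a\rangle|\le2\|a\|$. Finally, for all $j\notin I$ and $\beta\ge0$,

$$\Big|\frac1n\sum_i\Psi(\langle x_i,a\rangle)\,x_i[j]\Big|\le O\Big(\sqrt{\frac{s+\log d}n}\Big)(\|a\|+\beta)\le\frac\epsilon{128}(\|a\|+\beta).\tag{14}$$

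To see (14), note that the signs $x_i[j]$ are independent of the coordinates in $I$. The linear part of $\Psi$ is controlled by the norm of an average of Rademacher vectors in $\mathbb R^s$. The function $\chi$ is an average of threshold functions, and halfspaces in $\mathbb R^s$ have VC dimension $s+1$. A union bound handles $j$.

Write $v=v_I+v_c$, with $v_c$ supported off $I$. Initially $\|v_c\|\le1/d$. Suppose that $\|v_I\|\ge4/\sqrt d$ and $\|v_c\|\le1/d$, and put $m=\|v_I\|+\beta$. At least $n/8$ residuals then satisfy $|r_i|\ge\|v_I\|/4\ge1/\sqrt d$. Hence

$$\frac m{32}\le Y\le3m,\qquad\frac1n\sum_i\rho_ir_i\ge\frac{m\|v_I\|}{128}.$$

Since $\Psi$ is increasing, $\rho_i\langle x_i,v_c\rangle\ge\Psi(\langle x_i,v_I\rangle)\langle x_i,v_c\rangle$. Also $\langle h,v_c\rangle\ge\|v_c\|_1-1/(2d)$. Together with (14), these give

$$\frac12\frac{\mathrm d}{\mathrm dt}\|v_c\|^2\le\epsilon Y\Big(\frac1{2d}-\frac34\|v_c\|_1\Big).$$

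The right side is negative when $\|v_c\|=1/d$, so the bound $\|v_c\|\le1/d$ persists. Finally, $\langle h,v_c\rangle\ge0$ gives

$$\frac12\frac{\mathrm d}{\mathrm dt}\|v\|^2\le-\frac{m\|v_I\|}{128}+3\epsilon\sqrt s\,m\|v_I\|\le-\frac{\|v_I\|^2}{256},$$

provided that $C\ge768$. Thus $\|v_I\|$ reaches $4/\sqrt d$ in time $O(\log d)$, and at that time $\|v\|\le5/\sqrt d$. $\square$
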